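# Sharpness of the Equity–Utilitarian Model under Individual Bounds and Resource Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hooker and Williams gave a mixed integer/linear programming (MILP) model for a social welfare function that is Rawlsian within a threshold $\Delta$ and utilitarian beyond it. They proved the model sharp when there are no individual utility bounds and no resource constraints. We allow arbitrary bounds and $r$ linear constraints on the utilities. For any fixed $\varepsilon>0$, we give a model of polynomial size, with the same binary variables, whose linear relaxation lies at most $(1+\varepsilon)r\Delta$ above the convex hull, however many individuals there are. It is sharp when $r=0$, and it extends to groups of unequal size. The bound is asymptotically optimal: for large $r$, an error of $(1-\varepsilon)r\Delta$ can require $2^{r^{\Omega(1)}}$ inequalities with only $O(r)$ individuals. For fixed $r\ge2$, no formulation of polynomial size can guarantee an error of $(1-\varepsilon)\lfloor r/2\rfloor\Delta$. These lower bounds need no complexity assumption.

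## 1 Introduction

Equity and total welfare come into conflict because resources are scarce. A model that balances them will therefore be solved subject to a budget, and usually subject to limits on what each person can attain. How much of the model's strength survives these constraints? Could a different model retain more?

We study these questions for the welfare function of Hooker and Williams (2012), which gives priority to everyone within $\Delta$ of the worst off. Their main result (Theorem 2 for individuals, Theorem 4 for groups) is that a compact MILP model of this function is *sharp*: its linear programming (LP) relaxation projects onto the closed convex hull of the feasible set. The result assumes that utilities are restricted only by nonnegativity and a common limit $M$ on their differences.

In Section 2 we define the *defect* of a formulation as the greatest amount by which its relaxation overstates welfare relative to the convex hull. Section 3 shows that, when there are individual bounds, appending one budget constraint to a sharp model can produce a defect proportional to the population.

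Section 4 removes this dependence on the population. For $m$ individuals with arbitrary bounds and $r$ linear side constraints, we obtain defect at most $(1+\varepsilon)r\Delta$, with size polynomial in $m$, $r$, $1/\varepsilon$ and $\log(M/\Delta)$. For groups, $r$ is replaced in the bound by the total size of the $r$ largest groups. The case $r=0$ extends the Hooker–Williams theorems to arbitrary bounds. Section 5 shows that no formulation of polynomial size can improve the coefficient of $r\Delta$ for all $r$.

Later work on this welfare function has pursued other questions. Gerdessen et al. (2018) examine the solutions it selects, and Chen and Hooker (2022) develop a leximax version with MILP models and valid inequalities. We know of no earlier convex hull guarantee for it under individual bounds and side constraints.

Our upper bound uses the disjunctive formulation of Balas (1998). Its closest precedents are the duality gap estimates of Aubin and Ekeland (1976) and Udell and Boyd (2016), and we borrow the latter's extreme point argument. Those estimates require a separable objective, and Section 3 shows that their conclusion fails for the present function.

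Our lower bounds reduce to a theorem of Braun and Pokutta (2015), which strengthens that of Rothvoss (2017) on the matching polytope. Aggregating equations to embed a hard polytope in a knapsack problem is a known device (Pokutta and Van Vyve, 2013). The proof of Theorem 5 also uses local distributions in the manner of Sherali and Adams (1990), and a discrete analogue of the flat extension argument of Curto and Fialkow (1996). The idea of using a code to force spurious solutions to have large support appears in hardness proofs such as that of Austrin and Khot (2014).

## 2 Problem and Basic Approach

There are $m$ groups, and group $i$ has $n_i$ members with utility $u_i$ each. Let $N=\sum_i n_i$, and let $N_r$ be the total size of the $\min\{r,m\}$ largest groups. The case of individuals is $n_i=1$, for which $N_r\le r$. Fix $0<\Delta\le M<\infty$. The Hooker–Williams function is

$$F(u)=(N-1)\Delta+Nu_{\min}+\sum_i n_i(u_i-u_{\min}-\Delta)^+$$

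where $u_{\min}=\min_i u_i$. The feasible allocations form the set

$$D=\{u \mid l\le u\le h,\ \ u_j-u_i\le M \text{ for all } i,j,\ \ Au\le b\} \tag{1}$$

which we assume nonempty. Here $0\le l_i\le h_i\le\infty$, each $l_i$ is finite, and $A$ has $r$ rows. The *original domain* is the case $l=0$, $h=\infty$.

Let $H=\{(u,z)\mid u\in D,\ z\le F(u)\}$, and let $\bar H$ be its closed convex hull. A *formulation* is an MILP constraint system whose solutions project onto $H$. Its *size* is the number of inequalities in its LP relaxation. Its *defect* is the least $\eta\ge0$ such that $(u,z-\eta)\in\bar H$ for every $(u,z)$ in the projection of the relaxation, and is infinite if there is no such $\eta$.

A formulation is sharp precisely when its defect is zero. If its defect is $\eta$, then for every vector $c$ its LP bound on $\max_{u\in D}\{F(u)-cu\}$ is in error by at most $\eta$.

Put $\psi(x)=(\Delta-x)^+$ and

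$$G(u,w)=\sum_i n_i\big(u_i+\psi(u_i-w)\big)-\Delta$$

Then $F(u)=G(u,u_{\min})$. Since $G$ is nondecreasing in $w$,

$$G(u,w)\le F(u)\quad\text{whenever } w\le u_{\min} \tag{2}$$

We call $w$ the *level*. At a fixed level $G$ is separable, and $r$ side constraints can force at most $r$ utilities away from their extreme values. Our approach is to divide the possible levels into bands, and to impose the side constraints in every band before taking a convex hull. The main task is to show that few bands suffice.

## 3 A Single Budget Constraint

We first show that it is not enough to begin with a sharp model. Take individuals $0,1,\dots,n$, with $\Delta=1$, $M=2$, $u_0\in[0,1]$ and $u_i\in[1,2]$ for $i\ge1$. Then

$$F(u)=\sum_{i=0}^n u_i+\sum_{i=1}^n(1+u_0-u_i)^+$$

The second sum is $n$ at $(1,1,\dots,1)$ and zero at $(0,2,\dots,2)$. At the midpoint $\bar u=(\frac12,\frac32,\dots,\frac32)$, the relaxation of any formulation therefore admits $z=\sum_i\bar u_i+n/2$. This point survives when we append the budget constraint

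$$2nu_0+\sum_{i=1}^n u_i\le \tfrac52 n$$

However, the budget implies $u_0\le\frac34$, and so $(1+u_0-u_i)^+\le\frac34(2-u_i)$. The convex hull of the constrained problem thus satisfies $z\le\sum_i\bar u_i+3n/8$ at $\bar u$.

The defect is at least $n/8$, whichever formulation we started from. The next section achieves defect at most $1+\varepsilon$ for the same problem.

## 4 General Problem

For every $u\in D$, the level $u_{\min}$ lies in the interval

$$W=\Big\{w \;\Big|\; \max\{\min_i l_i,\ \max_i l_i-M\}\le w\le \min_i h_i\Big\}$$

At a level $w\in W$, the conditions $l_i\le u_i\le h_i$ and $w\le u_i\le w+M$ say that $u_i-w$ lies between

$$p_i(w)=(l_i-w)^+\qquad\text{and}\qquad q_i(w)=\min\{h_i-w,\ M\}$$

Both functions are nonincreasing, and $0\le p_i\le q_i\le M$ on $W$.

### 4.1 Mixed Integer Formulation

Divide $W$ into consecutive closed intervals $I_1,\dots,I_K$, called *bands*. If $W$ is unbounded, we require the last band to begin at or above $\max_i l_i$.

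For a bounded band $I_k$, let $E_{ik}(x,w)$ be the concave envelope of $\psi(x)$ on the polygon

$$R_{ik}=\{(x,w)\mid w\in I_k,\ p_i(w)\le x\le q_i(w)\}$$

This polygon has at most six vertices. Because $\psi$ is convex, the envelope is determined by the values at the vertices and is the minimum of at most four affine functions. On an unbounded band we have $p_i=0$ and $q_i=M$, and we set $E_{ik}(x,w)=\Delta-\Delta x/M$.

Let $P_k$ be the polyhedron of points $\xi=(u,z,w,s)$ that satisfy

$$\begin{aligned}
&z\le\sum_i n_i(u_i+s_i)-\Delta\\
&s_i\le E_{ik}(u_i-w,\,w),\quad\text{all } i\\
&l_i\le u_i\le h_i,\quad w\le u_i\le w+M,\quad\text{all } i\\
&w\in I_k,\quad Au\le b
\end{aligned}\tag{3}$$

Write this system as $C^k\xi\le d^k$, and discard any band for which it is infeasible. Our model, with $\xi^k=(u^k,z^k,w^k,s^k)$, is

$$\begin{aligned}
&z\le (N-1)\Delta+\sum_i n_iv_i &&(a)\\
&u_i-\Delta\le v_i\le u_i-\Delta\delta_i,\quad\text{all } i&&(b)\\
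&w\le v_i\le w+(M-\Delta)\delta_i,\quad \delta_i\in\{0,1\},\quad\text{all } i&&(c)\\
&C^k\xi^k\le\lambda_kd^k,\quad\lambda_k\ge0,\quad\text{all } k&&(d)\\
&(u,z)=\sum_k(u^k,z^k),\quad\sum_k\lambda_k=1&&(e)
\end{aligned}\tag{4}$$

Constraints (a)–(c) are those of Hooker and Williams. By the theorem of Balas (1998) on unions of nonempty polyhedra, (d)–(e) describe in $(u,z)$-space the closed convex hull of the projections of the $P_k$. The model has $m$ binary variables and size $O((m+r)K)$.

**Theorem 1** *For any choice of bands, (4) is a formulation of $H$.*

*Proof.* Let $(u,z)\in H$, and set $w=u_{\min}$. Take $(\delta_i,v_i)=(0,w)$ if $u_i<w+\Delta$, and $(\delta_i,v_i)=(1,u_i-\Delta)$ otherwise. This satisfies (a)–(c). With $s_i=\psi(u_i-w)$, the point $(u,z,w,s)$ lies in $P_k$ for a band containing $w$. Use it as $\xi^k$, put $\lambda_k=1$, and set the variables of all other bands to zero.

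Conversely, consider a solution of (4). Constraints (d)–(e) imply $u\in D$, because $D$ is closed and convex. If $\delta_i=0$, then $v_i=w$ and $w\le u_i\le w+\Delta$. If $\delta_i=1$, then $v_i=u_i-\Delta\ge w$. In both cases $w\le u_i$ and $v_i+\Delta=u_i+\psi(u_i-w)$. Thus (a) says $z\le G(u,w)$, and (2) gives $z\le F(u)$. $\square$

### 4.2 Proof of the Defect Bound

We need a measure of the width of a band. Define

$$\pi_i(w)=\frac{\psi(p_i(w))-\psi(q_i(w))}{q_i(w)-p_i(w)}$$

If the denominator vanishes throughout $W$, put $\pi_i=0$. Otherwise it can vanish only at an endpoint of $W$, where we define $\pi_i$ by its limit. The function $\pi_i$ is continuous, with values in $[0,1]$. It is nondecreasing, because $\psi$ is convex and both $p_i$ and $q_i$ are nonincreasing.

The chord of $\psi$ at level $w$ is

$$c_i(x,w)=\psi(p_i(w))-\pi_i(w)\big(x-p_i(w)\big)$$

It agrees with $\psi$ at both ends of $[p_i(w),q_i(w)]$, and on this interval

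$$0\le c_i(x,w)-\psi(x)\le\Delta \tag{5}$$

Now let

$$\Phi_i(w)=\psi(p_i(w))+\int_0^{\pi_i(w)}\min\{M,\ \Delta/t\}\,dt,\qquad \Phi=\sum_i n_i\Phi_i$$

These functions are continuous and nondecreasing, and

$$0\le\Phi\le N\Delta\big(2+\ln(M/\Delta)\big) \tag{6}$$

The *mesh* $\theta$ is the largest value of $\Phi(\beta)-\Phi(\alpha)$ over the bounded bands $[\alpha,\beta]$. It is zero if there is no bounded band.

**Lemma 1** *If $I_k=[\alpha,\beta]$, then $E_{ik}(x,w)\le c_i(x,w)+\Phi_i(\beta)-\Phi_i(\alpha)$ on $R_{ik}$. If $I_k$ is unbounded, then $E_{ik}=c_i$.*

*Proof.* The second claim is immediate. For the first, drop the subscripts and consider the affine function $L(x)=\psi(p(\beta))-\pi(\alpha)(x-p(\beta))$. We have $L(x)-c(x,w)=T_1+T_2$, where

$$\begin{aligned}
T_1&=\psi(p(\beta))-\psi(p(w))-\pi(\alpha)\big(p(w)-p(\beta)\big)\\
T_2&=\big(\pi(w)-\pi(\alpha)\big)\big(x-p(w)\big)
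\end{aligned}$$

Monotonicity gives $T_2\ge0$, and it gives $T_1\ge0$ when $\pi(\alpha)=0$. When $\pi(\alpha)>0$ we have $p(\alpha)\le\Delta$, so that $T_1=(1-\pi(\alpha))(p(w)-p(\beta))\ge0$. Hence $L\ge c\ge\psi$ on the polygon. Since $L$ is affine, $L\ge E$.

It remains to bound the two terms from above. First, $T_1\le\psi(p(\beta))-\psi(p(\alpha))$. Next, $T_2=0$ if $\pi(w)=0$. Otherwise $x-p(w)\le q(w)-p(w)\le\min\{M,\Delta/\pi(w)\}$, and so

$$T_2\le\int_{\pi(\alpha)}^{\pi(w)}\min\{M,\Delta/t\}\,dt\le\int_{\pi(\alpha)}^{\pi(\beta)}\min\{M,\Delta/t\}\,dt$$

Adding the two bounds proves the lemma. $\square$

**Theorem 2** *Model (4) has defect at most $\Delta N_r+\theta$. It is sharp if $r=0$ and none of the numbers $l_i$, $h_i-M$ lies in the interior of a band.*

*Proof.* Since $\bar H$ is closed and convex, it suffices to consider a point $(u,z,w,s)$ of a single $P_k$. We treat the two claims in turn.

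*Part I.* Hold $w$ fixed, and define

$$\begin{aligned}
Y&=\{u'\mid p_i(w)\le u'_i-w\le q_i(w)\text{ for all } i,\ \ Au'\le b\}\\
\ell(u')&=\sum_i n_i\big(u_i'+c_i(u'_i-w,w)\big)-\Delta
\end{aligned}$$

Then $Y$ is a polytope with $u\in Y\subseteq D$, and $\ell$ is affine. Lemma 1 and (3) give $z\le\ell(u)+\theta$.

At a vertex $u'$ of $Y$, at most $r$ of the numbers $u'_i-w$ lie strictly between their bounds. For all the others the chord agrees with $\psi$. By (2) and (5),

$$F(u')\ge G(u',w)\ge\ell(u')-\Delta N_r$$

Writing $u$ as a convex combination of vertices, we obtain $(u,\ell(u)-\Delta N_r)\in\bar H$. Therefore $(u,z-\Delta N_r-\theta)\in\bar H$.

*Part II.* Assume the hypotheses of the second claim. On an unbounded band $z\le\ell(u)$, and the argument of Part I gives $(u,z)\in\bar H$.

On a bounded band $[\alpha,\beta]$, every $p_i$ and $q_i$ is affine. Each vertex of $R_{ik}$ therefore has level $\alpha$ or $\beta$. By the definition of the envelope, there is a probability distribution on these vertices with mean $(u_i-w,w)$, under which $\psi$ has mean $E_{ik}(u_i-w,w)$. The probabilities of the two levels are determined by $w$, and so they are the same for every $i$.

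Draw one level $w'$ with these probabilities. Then draw each $x'_i$ from its conditional distribution given $w'$, and put $u'_i=w'+x_i'$. Since $r=0$, we have $u'\in D$. The mean of $u'$ is $u$, and by (2) and (3),

$$\mathbb E\,F(u')\ge\mathbb E\,G(u',w')=\sum_i n_i\big(u_i+E_{ik}(u_i-w,w)\big)-\Delta\ge z$$

Hence $(u,z)\in\bar H$. $\square$

### 4.3 Choosing the Bands

We can now state the main result.

**Theorem 3** *Let $D$ be as in (1), and let $\varepsilon>0$. The bands can be chosen so that model (4) has defect at most $(1+\varepsilon)\Delta N_r$ and size $O((m+r)K)$, where*

$$K\le 2m+1\ \text{ if } r=0,\qquad K\le 2+\frac{m\,\big(2+\ln(M/\Delta)\big)}{\varepsilon\min\{r,m\}}\ \text{ if } r\ge1$$

*On the original domain, constraints (a)–(c) of (4), together with $u\ge0$ and $Au\le b$, already have defect at most $\Delta N_r$.*

*Proof.* If $r=0$, cut $W$ at the numbers $l_i$ and $h_i-M$, and apply the second claim of Theorem 2.

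Suppose $r\ge1$. If $W$ is unbounded, first set aside the band $[\max_i l_i,\infty)$. Divide the rest into

$$1+\left\lfloor \frac{N\,(2+\ln(M/\Delta))}{\varepsilon N_r}\right\rfloor$$

bands with equal increments of $\Phi$. By (6), $\theta<\varepsilon\Delta N_r$. The result follows from Theorem 2 and $N/N_r\le m/\min\{r,m\}$. Since the inequality for $\theta$ is strict, the cut points can be taken rational when the data are rational.

For the last claim, use the single band $[0,\infty)$, so that $\theta=0$. The relaxation of (b)–(c) implies $w\le u_i\le w+M$. Combining the two upper bounds on $v_i$ with weights $1-\Delta/M$ and $\Delta/M$ gives

$$v_i\le u_i-\frac{\Delta}{M}(u_i-w)\le u_i-\frac{\Delta}{M}(u_i-u_{\min})$$

By (a), the point $(u,z)$ therefore extends to a point of $P_1$ at level $u_{\min}$. Part I of the preceding proof applies. $\square$

The last claim with $r=0$ recovers the Hooker–Williams theorems.

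The proof also shows how to obtain an allocation. If $\max_DF$ is finite, maximize $z$ over the polyhedra $P_k$, fix the resulting level, and take a vertex of $Y$ that maximizes $\ell$. This vertex is feasible, and its welfare is within $\Delta N_r+\theta$ of the optimum.

## 5 Limits on All Formulations

We now show that the term $r\Delta$ cannot be substantially reduced by any compact model. Call an instance *basic* if it has $m$ individuals, the original domain, $\Delta=1$, and $r\le m$ side constraints with positive integer coefficients. The instances below are basic, and their data, including $M$, have a number of bits polynomial in $m$.

### 5.1 Reduction from Matching

For even $\nu$, let $\mathrm{PM}_\nu$ be the perfect matching polytope of the complete graph on $\nu$ vertices. Write $y(\partial U)$ for the sum of $y_e$ over the edges leaving a vertex set $U$. Points of $\mathrm{PM}_\nu$ satisfy the *degree equations* $y(\partial\{v\})=1$, as well as $y(\partial U)\ge1$ for all $U$ of odd cardinality. We use the following result, in which $1-\gamma$ is the authors' parameter $\varepsilon$.

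**Matching theorem** (Braun and Pokutta, 2015). *Fix $0<\gamma<1$. Suppose a polyhedron contains $\mathrm{PM}_\nu$, and all its points satisfy $y\ge0$, the degree equations, and $y(\partial U)\ge\gamma$ for every odd $U$. Then any linear system that projects onto it has $2^{\Omega(\nu)}$ inequalities, where the implied constant depends only on $\gamma$.*

Let $\|x\|_0$ denote the number of nonzero coordinates of $x$.

**Lemma 2** *Let $X=\{x\in[0,1]^n\mid Ax=b\}$ be defined by $r$ equations with integer coefficients, one of which is $\sum_jx_j=\kappa$. Let $g>0$, and let $\tau$ be a linear map with nonnegative coefficients such that*

*(i) every perfect matching on $\nu$ vertices is $\tau(x)$ for some 0–1 point $x\in X$;*

*(ii) $\|x\|_0\ge\kappa+g\big(1-\tau(x)(\partial U)\big)$ for all $x\in X$ and all odd $U$.*

*Then for any $m\ge\max\{n+1,r\}$ there is a basic instance with $r$ side constraints for which, given fixed $0<\gamma<1$, every formulation of defect at most $(1-\gamma)g$ has size $2^{\Omega(\nu)}$. Its encoding length is polynomial in $m$ and in that of $(A,b)$.*

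*Proof.* By adding multiples of $\sum_jx_j=\kappa$ to the other equations, we may suppose that $A$ is positive. Choose an integer $M$ such that every nonzero coordinate of a vertex of $X$ is at least $1/M$. Cramer's rule provides such an $M$ with polynomially many bits. Impose the side constraints

$$\sum_{j\le n}A_{ij}u_j+\sum_{j>n}u_j\le Mb_i,\qquad i=1,\dots,r$$

Then $D$ is a polytope, and $\bar H$ is the convex hull of $H$. The face of $D$ on which these constraints are tight and $u_j=0$ for $j>n$ is $\{(Mx,0)\mid x\in X\}$.

On this face, $F=m-1+\sum_j(Mx_j-1)^+$ is convex in $x$. At a vertex of $X$ it equals $z_0-(\|x\|_0-\kappa)$, where $z_0=m-1+(M-1)\kappa$. By (ii) and convexity, the inequality

$$z\le z_0-g\big(1-\tau(x)(\partial U)\big) \tag{7}$$

holds at all points of $H$ over the face. A convex combination of points of $D$ lies in a face only if all the points used do. So (7) also holds at all points of $\bar H$ over the face.

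Take a formulation of defect at most $(1-\gamma)g$. Add to its relaxation the equations $u=(Mx,0)$, $Ax=b$, $z=z_0$ and $y=\tau(x)$, along with the degree equations for $y$. This adds no inequalities.

The projection onto $y$ contains $\mathrm{PM}_\nu$, by (i). For any solution of the system we have $(u,z_0-(1-\gamma)g)\in\bar H$. Hence $x\in X$ and $y\ge0$, and (7) gives $y(\partial U)\ge\gamma$. The matching theorem now applies. $\square$

The next lemma lets a few equations stand in for many.

**Lemma 3** *Let $\Lambda\subseteq\mathbb R^n$ be a subspace spanned by 0–1 vectors. Let $\mathcal V$ be a family of at most $2^n$ subspaces, each of dimension at most $s$. There is an integer matrix $B$ with $s$ rows, of encoding length polynomial in $n$ and $s$, such that $\Lambda\subseteq\ker B$ and $V\cap\ker B\subseteq\Lambda$ for every $V\in\mathcal V$.*

*Proof.* Choose an integer matrix $C$ of polynomial encoding length with kernel $\Lambda$. We take $B=JC$, where $J$ has $s$ rows and is injective on every subspace $CV$.

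For each $V$ with $CV\ne\{0\}$, injectivity is ensured by the nonvanishing of a minor. This minor is a nonzero polynomial of degree at most $s$ in the entries of $J$. The product of these polynomials has degree at most $s2^n$. It is therefore nonzero at some integer $J$ with entries between $0$ and $s2^n$. $\square$

### 5.2 Few Side Constraints

**Theorem 4** *Fix $0<\varepsilon<1$. Whenever $r\ge2$ and $m/r$ is sufficiently large, there is a basic instance with $m$ individuals and $r$ side constraints for which every formulation of defect at most $(1-\varepsilon)\lfloor r/2\rfloor\Delta$ has size $2^{\Omega(\sqrt{m/r})}$.*

*Proof.* Let $g=\lfloor r/2\rfloor$, and let $\nu$ be the largest even integer with $g\binom\nu2<m$. Apply Lemma 3 with $s=1$ to the span $\Lambda$ of the perfect matchings and the lines spanned by 0–1 vectors. Put

$$X_1=\Big\{x\in[0,1]^{\binom\nu2}\;\Big|\;\sum_ex_e=\nu/2,\ \ Bx=0\Big\}$$

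A 0–1 point of $X_1$ lies in $\Lambda$, so all its degrees are equal, and it is a perfect matching. Every perfect matching lies in $X_1$. Every other point of $X_1$ has at least $\nu/2+1$ nonzero coordinates.

Let $X$ be the product of $g$ copies of $X_1$, let $\kappa=g\nu/2$, and let $\tau$ average the $g$ blocks. Condition (i) of Lemma 2 is clear. If exactly $j$ blocks of $x\in X$ are not perfect matchings, then $\|x\|_0\ge\kappa+j$ and $\tau(x)(\partial U)\ge1-j/g$. This gives (ii).

Replace one of the $g$ cardinality equations by their sum, and repeat an equation if $r$ is odd. Lemma 2 with $\gamma=\varepsilon$ completes the proof. $\square$

Exact sharpness is already expensive when $r=1$. For an integer $a>\sum_e|B_e|$, the equation $a\sum_ex_e+Bx=a\nu/2$ has positive coefficients, and its 0–1 solutions are the perfect matchings. Build the instance of Lemma 2 from this one equation, with $M=2$. On the face used there, $F\le m-1+\sum_ex_e$, with equality exactly at the 0–1 points. Thus a face of $\bar H$ projects onto $\mathrm{PM}_\nu$. Taking $m=\binom\nu2+1$, every sharp formulation has size $2^{\Omega(\sqrt m)}$.

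### 5.3 Many Side Constraints

The preceding construction spends two constraints for each unit of defect. To spend asymptotically only one, we encode matchings so that every sparse feasible point represents a distribution over matchings.

We use a standard property of the bipartite expanders underlying expander codes (Sipser and Spielman, 1996). There are an integer $d$ and a constant $\zeta>0$ such that the following holds for every sufficiently large even $L$. There exist $L/2$ subsets of $\{1,\dots,L\}$, called *checks*, each with at most $d$ elements, such that every nonempty set of at most $\zeta L$ elements meets some check in exactly one element.

**Theorem 5** *For every $0<\varepsilon<1$ there are constants $c,C>0$ with the following property. For all sufficiently large $r$ and all $m\ge Cr$, there is a basic instance with $m$ individuals and $r$ side constraints for which every formulation of defect at most $(1-\varepsilon)r\Delta$ has size at least $2^{r^c}$.*

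*Proof.* We first construct $X$ and $\tau$, and then verify the hypotheses of Lemma 2.

*Part I.* Let $t=d+\lceil4/(\varepsilon\zeta)\rceil$. For even $\nu$, put $L=\nu(\nu-1)$ and $\kappa=L^t$. Choose the largest even $\nu$ for which $\kappa\le\varepsilon r/2$. When $r$ is large,

$$\varepsilon r/4\le\kappa\le\varepsilon r/2 \tag{8}$$

The words in $\{0,1\}^L$ that have even parity on every check form a binary linear code of dimension at least $L/2=\binom\nu2$. There are therefore $\binom\nu2$ coordinates on which the codewords take all possible patterns. Identify these coordinates with the edges of the complete graph. Let $\mathcal C$ be the set of codewords whose edge coordinates form a perfect matching.

Introduce a variable $x_{T,a}$ for each tuple $T\in\{1,\dots,L\}^t$ and each pattern $a\in\{0,1\}^t$. There are $n=2^t\kappa$ variables. Encode $\omega\in\mathcal C$ by the 0–1 vector $x^\omega$ in which $x^\omega_{T,a}=1$ precisely when $\omega_T=a$. Each encoding has $\kappa$ ones.

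Apply Lemma 3 with $s=r-1$ to the span $\Lambda$ of the encodings and the coordinate subspaces of dimension at most $r-1$. Define

$$X=\Big\{x\in[0,1]^n\;\Big|\;\sum_{T,a}x_{T,a}=\kappa,\ \ Bx=0\Big\},\qquad \tau(x)_e=x_{(e,\dots,e),(1,\dots,1)}$$

The set $X$ is defined by $r$ equations and contains all the encodings. So condition (i) of Lemma 2 holds.

*Part II.* We claim that

$$x\in X\ \text{ and }\ \|x\|_0<r\quad\Longrightarrow\quad\tau(x)\in\mathrm{PM}_\nu \tag{9}$$

Such an $x$ lies in $\Lambda$, by the choice of $B$. Hence $x=\sum_{\omega\in\mathcal C}\mu(\omega)x^\omega$ for real weights $\mu(\omega)$ that sum to one. These weights may be negative. However, for any nonempty set $S$ of at most $t$ coordinates, the values of the marginal $\mu_S$ are coordinates of $x$. So $\mu_S$ is a probability distribution, and these marginals are consistent with one another.

Let $\sigma(S)$ be the size of the support of $\mu_S$, with $\sigma(\emptyset)=1$. It is nondecreasing in $S$. For $|S|\le t-d$, define

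$$Z(S)=\{j\mid\sigma(S\cup\{j\})>\sigma(S)\}$$

Thus $j\notin Z(S)$ precisely when $\omega_j$ is almost surely a function of $\omega_S$ under $\mu_{S\cup\{j\}}$.

No check $\Gamma$ meets $Z(S)$ in exactly one element $j$. Otherwise, under $\mu_{S\cup\Gamma}$, the pattern $\omega_S$ would determine all the other coordinates in $\Gamma$, and parity would determine $\omega_j$ as well. It follows that $Z(S)$ either is empty or has more than $\zeta L$ elements.

Suppose $Z(S)$ is nonempty for every $S$ with $|S|\le t-d$. Draw the entries of a tuple $T$ independently and uniformly. Each of the first $t-d$ entries increases $\sigma$ with conditional probability at least $\zeta$. The mean value of $\sigma$ on the set of entries of $T$ is then at least $\zeta(t-d)\ge4/\varepsilon$. But this mean is $\|x\|_0/\kappa$. By (8) we get $\|x\|_0\ge r$, a contradiction.

Hence $Z(S)$ is empty for some $S$ with $|S|\le t-d$. For each pattern $a$ with $\mu_S(a)>0$, define

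$$y^a_e=\frac{\mu\{\omega\mid\omega_S=a,\ \omega_e=1\}}{\mu_S(a)}$$

This is a 0–1 vector, because $Z(S)$ is empty. It satisfies the degree equations, because every $\omega\in\mathcal C$ does. It is therefore a perfect matching. When $\mu_S(a)=0$ the numerator vanishes, since $\mu_{S\cup\{e\}}$ is nonnegative. Consequently

$$\tau(x)=\sum_{a:\ \mu_S(a)>0}\mu_S(a)\,y^a$$

which proves (9).

Now put $g=r-\kappa$, and let $x\in X$. If $\|x\|_0\ge r$, condition (ii) holds because $\tau(x)\ge0$. Otherwise (9) gives $\tau(x)(\partial U)\ge1$, and (ii) holds because $\|x\|_0\ge\kappa$.

By (8), $(1-\varepsilon)r\le(1-\varepsilon/2)g$. Lemma 2, with $\gamma=\varepsilon/2$ and $m\ge2^tr$, gives the size bound $2^{\Omega(\nu)}$. Since $\nu\ge(\varepsilon r/4)^{1/(2t)}$, the theorem holds with $C=2^t$ and $c=1/(3t)$. $\square$

Take $m=Cr$ in Theorem 5. By Theorem 3, these instances have a formulation of size $O(m)$ and defect at most $r\Delta$. Reducing the defect to $(1-\varepsilon)r\Delta$ raises the required size to $2^{m^{\Omega(1)}}$.

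## 6 Conclusions

Sharpness of the equity–utilitarian model can be retained under arbitrary individual bounds, with quadratic size and no new binary variables. Under $r$ linear side constraints, a model of polynomial size stays within $(1+\varepsilon)\Delta N_r$ of the convex hull. For individuals, this guarantee is asymptotically the best available from formulations of polynomial size. On the original domain it is attained by the Hooker–Williams model itself. With individual bounds, merely appending the side constraints can produce a defect proportional to the population.

Two questions remain open.

(i) For fixed $r\ge2$, the least defect that polynomial size can guarantee for individuals lies, as an infimum, between $\lfloor r/2\rfloor\Delta$ and $r\Delta$. We have not determined its exact value.

(ii) Our side constraints are linear in the utilities. All-or-nothing treatments introduce further integrality conditions, which Theorem 3 does not cover.

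## References

J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*, 1:225–245, 1976.

P. Austrin and S. Khot. A simple deterministic reduction for the gap minimum distance of code problem. *IEEE Transactions on Information Theory*, 60:6636–6645, 2014.

E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

G. Braun and S. Pokutta. The matching polytope does not admit fully-polynomial size relaxation schemes. In *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms*, pages 837–846, 2015.

V. X. Chen and J. N. Hooker. Combining leximax fairness and efficiency in a mathematical programming model. *European Journal of Operational Research*, 299:235–248, 2022. See also arXiv:2006.05963.

R. E. Curto and L. A. Fialkow. Solution of the truncated complex moment problem for flat data. *Memoirs of the American Mathematical Society*, 119(568), 1996.

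J. C. Gerdessen, A. Kanellopoulos, and G. D. H. Claassen. "Combining equity and utilitarianism": Additional insights into a novel approach. *International Transactions in Operational Research*, 25:983–1000, 2018.

J. N. Hooker and H. P. Williams. Combining equity and utilitarianism in a mathematical programming model. *Management Science*, 58:1682–1693, 2012.

S. Pokutta and M. Van Vyve. A note on the extension complexity of the knapsack polytope. *Operations Research Letters*, 41:347–350, 2013.

T. Rothvoss. The matching polytope has exponential extension complexity. *Journal of the ACM*, 64(6), article 41, 2017.

H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3:411–430, 1990.

M. Sipser and D. A. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 42:1710–1722, 1996.

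M. Udell and S. Boyd. Bounding duality gap for separable problems with linear constraints. *Computational Optimization and Applications*, 64:355–378, 2016.
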